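# When can a classifier that models each class separately be robust to false assumptions? A Littlestone characterization under separate sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal Bayesian classifier whose prior makes the two classes independent fits each class from its own data and compares two scores. So do quadratic discriminant analysis, naive Bayes and kernel rules. We ask when any rule of this form can perform nearly as well as the best member of a given countable family of classifiers, uniformly over all distributions. Under separate sampling with equally likely classes, we prove that this is possible if and only if the family has finite Littlestone dimension. In that case an explicit rule has polynomially decaying excess error. On a finite feature space with one unused bin, the rule is exactly the optimal Bayesian classifier for a prior depending on the sample size, and the bound does not depend on the number of bins. If the dimension is infinite, as for thresholds on the line, the worst-case excess error of every such rule exceeds a universal positive constant at every sample size. Under random sampling, the same characterization holds when the family may be applied to either of two features.

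**Keywords:** Bayesian classification; Generative classifiers; Robustness; Littlestone dimension; Ramsey theory

## 1. Introduction

Dalton and Dougherty [1,2] define an *optimal Bayesian classifier* (OBC) as one that minimizes the posterior expected error over an uncertainty class of feature-label distributions. When the parameters of the two classes are independent a priori, the OBC compares two effective densities, each computed from the data of one class. In [2] they prove invariance and consistency within the model, relate the OBC to plug-in rules, and study by simulation what happens when the model is false.

The last topic raises a basic question. Empirical risk minimization over a family of finite Vapnik–Chervonenkis (VC) dimension has a guarantee that needs no model: for every distribution, it does nearly as well as the best classifier in the family [3,4]. Can a sufficiently well chosen prior give the OBC the same protection? Can any method that models the classes separately have it?

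We show that the answer is governed by the Littlestone dimension rather than the VC dimension. Finiteness of this dimension also characterizes online learnability [5] and learnability under approximate differential privacy [6,7].

Earlier comparisons of generative and discriminative classification concern particular pairs of methods [8–10], or convergence rates under smoothness assumptions [11]. Grünwald and Langford [12] construct a prior for which Bayesian classification fails under misspecification, whereas our negative results cover all priors with independent classes. Casacuberta et al. [13] prove a computational equivalence between agnostic learning and imitating a labeled distribution, which is a different task from ours. The model closest to ours is that of Kane et al. [14], in which two parties holding parts of a sample may exchange examples. Here the two class models exchange nothing during training. We know of no earlier characterization of what they can achieve.

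We begin with the definitions. Let $\mathcal X$ be a feature space with measurable singletons, $P_0$ and $P_1$ the class-conditional distributions, and $c$ the probability of class 0. A classifier $\phi$ has error
$$\varepsilon(\phi)=cP_0(\phi=1)+(1-c)P_1(\phi=0).$$
The sample has $n$ points, and $S_y$ lists those from class $y$. Under *separate sampling*, $c=1/2$, $n$ is even, and $n/2$ points are drawn independently from each class. Under *random sampling*, $c$ is arbitrary and the $n$ labeled points are i.i.d.

A rule is *class-separate* if it has the form
$$\psi(x)=\begin{cases}1&\text{if } s_1(x,S_1)>s_0(x,S_0),\\ 0&\text{otherwise,}\end{cases}\tag{1}$$
for measurable real-valued scores $s_0,s_1$. The scores may depend on $n$ and are otherwise unrestricted. If $c,\theta_0,\theta_1$ are independent under the prior and the posteriors $\pi^*$ exist, then by [2, Theorem 2] the OBC has this form, with
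$$s_0=\mathrm E_{\pi^*}[c]\,f(x|0),\qquad s_1=(1-\mathrm E_{\pi^*}[c])\,f(x|1),\qquad f(x|y)=\int f_{\theta_y}(x|y)\,d\pi^*(\theta_y).$$
Quadratic discriminant analysis, naive Bayes, the nearest-mean rule and kernel rules are also class-separate, provided that any tuning is done within each class. Linear discriminant analysis with a pooled covariance matrix is not covered.

The *regret* of $\psi$ relative to a nonempty family $\mathcal H$ of measurable classifiers is
$$\sup\Big\{\mathrm E[\varepsilon(\psi)]-\inf_{h\in\mathcal H}\varepsilon(h)\Big\},$$
where the supremum runs over all distributions allowed by the sampling scheme.

The *Littlestone dimension* of $\mathcal H$ is the largest depth of a complete binary tree, with nodes labeled by points, in which every root-to-leaf path is realized by some $h\in\mathcal H$. The family *contains $N$ thresholds* if there are points $x_1,\dots,x_N$ and classifiers $h_1,\dots,h_N\in\mathcal H$ such that $h_i(x_j)=1$ exactly when $i\le j$. By a theorem of Shelah [15] (see [6, Theorem 3]), the dimension is infinite if and only if $\mathcal H$ contains $N$ thresholds for every $N$.

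Containing thresholds is symmetric in points and classifiers. Hence the dimension is finite if and only if the *dual* Littlestone dimension, with these roles exchanged, is finite. When it is, $D\ge1$ denotes an integer upper bound on the dual dimension, and $C_D$ denotes a constant depending only on $D$.

**Theorem 1** (*Characterization under separate sampling*). *Let $\mathcal H$ be countable. Under separate sampling, the following are equivalent.*

1. *$\mathcal H$ has finite Littlestone dimension.*
2. *There are class-separate rules whose regret tends to $0$ as $n\to\infty$.*
3. *There are $\delta_n\to0$ such that, for every $n$ and every finite $F\subseteq\mathcal X$, some prior with independent classes has an OBC with regret at most $\delta_n$ over distributions on $F$. The prior is on mass functions over $F$ and one extra bin that never occurs in the data.*

*When these hold, the regret in (2) and (3) can be made at most $C_Dn^{-1/(4^D+3)}$, under either sampling scheme. When they fail, every class-separate rule has regret at least $10^{-8}$ under separate sampling, for every $n$.*

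Under random sampling, the class sizes give the two scores a common source of randomness, and our proof of the last assertion does not apply. A second feature restores the equivalence. Let $\mathcal H^{(2)}$ consist of the classifiers $h(x_1)$ and $h(x_2)$ on $\mathcal X^2$, for $h\in\mathcal H$.

**Theorem 2** (*Characterization with two features*). *Let $\mathcal H$ be countable. Under either sampling scheme, class-separate rules with vanishing regret relative to $\mathcal H^{(2)}$ exist if and only if $\mathcal H$ has finite Littlestone dimension. Otherwise the regret is at least $1/40$ for every $n$. This remains true if the scores share a random seed with finitely many values, and if only distributions with a Bayes classifier in $\mathcal H^{(2)}$ are allowed.*

For example, decision trees of bounded size that test equalities on a fixed number of categorical features have finite Littlestone dimension, even with infinitely many categories [16]. Suitable class models can therefore compete with them under every distribution. A single split on a numerical feature has infinite dimension, and under separate sampling no class models can compete with it uniformly.

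Sections 2–4 prove the positive results, and Sections 5 and 6 the negative ones.

## 2. Discounted counts on a stratified feature space

In Sections 2–4, $\mathcal H$ is countable and has dual Littlestone dimension at most $D$. The difficulty is that the two classes cannot agree on a partition adapted to the data. We give them a fixed hierarchy of overlapping cells instead. Each class keeps in a cell only the count exceeding a quota, and passes the rest to coarser cells.

The hierarchy uses Shelah's rank [15], in the spirit of the decompositions in [17,18]. Subtracting a quota resembles absolute discounting in language modeling [19].

A *literal* is a set $\{h=0\}$ or $\{h=1\}$ with $h\in\mathcal H$. The empty set has rank $-1$, and nonempty sets have rank at least $0$. For $r\ge0$, a set $V$ has rank at least $r+1$ if, for some literal $L$, both $V\cap L$ and $V\setminus L$ have rank at least $r$. The rank of $\mathcal X$ is the dual Littlestone dimension.

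For $0\le r\le D$, let $\mathcal C_r$ consist of the sets of rank at most $r$ that are intersections of at most $D-r$ literals. Thus $\mathcal C_D=\{\mathcal X\}$. Put $\mathcal C_{-1}=\{\emptyset\}$, and call a set *$r$-thin* if it is contained in a member of $\mathcal C_{r-1}$. By the definition of rank,
$$V\in\mathcal C_r,\ L\text{ a literal}\quad\Longrightarrow\quad V\cap L\text{ or }V\setminus L\text{ is $r$-thin.}\tag{2}$$
Choose a maximal subfamily $\mathcal V_r\subseteq\mathcal C_r$ whose pairwise intersections are $r$-thin. Its members are the *cells of level $r$*. Cells at different levels are treated as different objects.

**Lemma 1** (*Stratification*).

*(a) If $V\in\mathcal C_r$ and $W$ is an intersection of at most $D$ literals, then $V\cap W$ is $r$-thin or $V\setminus W$ is a union of at most $D$ $r$-thin sets.*

*(b) Every member of $\mathcal C_r$ is covered by one cell of level $r$ and at most $D$ $r$-thin sets.*

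**Proof.** If $V\cap L$ is $r$-thin for some literal $L$ defining $W$, then so is $V\cap W$. Otherwise each $V\setminus L$ is $r$-thin by (2), and these sets have union $V\setminus W$. This proves (a). If $V\in\mathcal C_r$ is not a cell, maximality gives $W\in\mathcal V_r$ with $V\cap W$ not $r$-thin, and (b) follows from (a). □

For a cell $U$ of level $r$, write $U\prec W$ if $U\cap W$ is not $r$-thin. Fix positive integer quotas $t_r=n\tau_r$ satisfying
$$\tau_D\le\frac1{100D},\qquad \tau_{r-1}\le\tau_r^4\quad(1\le r\le D).\tag{3}$$
Given the sample $S$ of one class, let $\nu(V)$ count its points in $V$. Define, level by level,
$$z_V=\nu(V)-t_r-\sum_{\substack{U\text{ of level}<r\\ U\prec V}}(z_U)_+,\qquad V\in\mathcal V_r.\tag{4}$$
Call $V$ *active* if $z_V\ge0$. Lemma 2 below shows that only finitely many cells are active.

If $x$ lies in no active cell, put $s(x,S)=0$. Otherwise let $r$ be the lowest level at which it does, and put
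$$s(x,S)=D-r+\frac{\omega}{1+\omega},\qquad \omega=\sum_{\substack{V\in\mathcal V_r\text{ active}\\ V\ni x}}\Big(z_V+\frac12\Big).\tag{5}$$
The *discounting rule* is (1) with $s_0=s_1=s$. The class with an active cell at the lower level wins, and equal levels are resolved by $\omega$.

## 3. Convergence to the best error in the family

We first show that the discounting rule nearly minimizes the training error on every sample. Let $Q_y$ put mass $1/n$ on each point of $S_y$. For $V\in\mathcal V_r$, write
$$b_{y,V}=\frac{z_{y,V}+t_r}{n},\qquad e_{y,V}=(b_{y,V}-\tau_r)_+,$$
where $z_{y,V}$ is (4) computed from $S_y$. Let $\mathcal A_r$ be the set of level-$r$ cells that are active for at least one class, and put $\tau_{-1}=0$.

**Lemma 2** (*Residual measures*). *We have $|\mathcal A_r|\le4/\tau_r$. There are nonnegative measures $Q_y=Q_y^0\ge Q_y^1\ge\dots\ge Q_y^{D+1}$ such that*
$$Q_y^r(C)\le2\tau_{r-1}\quad\text{for every $r$-thin }C,\tag{6}$$
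*and, for every intersection $W$ of at most $D$ literals,*
$$\Big|Q_y^r(W)-Q_y(W)+\sum_{\substack{U\text{ of level}<r\\ U\prec W}}e_{y,U}\Big|\le\tau_{r-1}.\tag{7}$$

**Proof.** Both inequalities hold for $r=0$. Assume them for some $r\le D$, and abbreviate $\tau=\tau_r$ and $\sigma=\tau_{r-1}\le\tau^4$. By (7), $|Q_y^r(V)-b_{y,V}|\le\sigma$ for $V\in\mathcal V_r$.

A cell active for class $y$ therefore has $Q_y^r$-mass at least $\tau-\sigma$. Two distinct cells overlap in mass at most $2\sigma$. If $k$ cells are active for class $y$, Bonferroni's inequality gives $1\ge k\tau-k^2\sigma$. This fails for $k=\lceil2/\tau\rceil$, so $|\mathcal A_r|\le4/\tau$.

For $V\in\mathcal A_r$, let $V^\circ$ be the part of $V$ lying in no other member of $\mathcal A_r$, and put $p_{y,V}=Q_y^r(V^\circ)$. Then
$$Q_y^r(V\setminus V^\circ)\le8\sigma/\tau,\qquad |p_{y,V}-b_{y,V}|\le9\sigma/\tau.\tag{8}$$
Obtain $Q_y^{r+1}$ by scaling $Q_y^r$ on each $V^\circ$ to have mass $\min(p_{y,V},\tau)$. Let $R_{y,V}$ be the measure removed from $V^\circ$. Its mass is $(p_{y,V}-\tau)_+$.

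Lemma 1(a), together with (6) and (8), gives
$$\big|R_{y,V}(W)-e_{y,V}\mathbf I_{V\prec W}\big|\le2D\sigma+9\sigma/\tau\le10\sigma/\tau.$$
Cells outside $\mathcal A_r$ have $e_{y,V}=0$. Summing over $\mathcal A_r$, the error in (7) at stage $r+1$ is at most $\sigma+40\sigma/\tau^2\le\tau$.

Finally, every cell of level $r$ has $Q_y^{r+1}$-mass at most $\tau+8\sigma/\tau$. For cells in $\mathcal A_r$ this follows from (8), and for the others from $b_{y,V}<\tau$. By Lemma 1(b), every member of $\mathcal C_r$ has mass at most $\tau+8\sigma/\tau+2D\sigma\le2\tau$. This proves (6) at stage $r+1$. □

By (3), the lemma also gives
$$\sum_{r'>r}|\mathcal A_{r'}|\le1/\tau_r.\tag{9}$$

The next argument rests on the fact that both the retained mass $(p-\tau)_+$ and the passed mass $\min(p,\tau)$ are nondecreasing in $p$. The class that wins a cell is therefore also the best choice for the mass passed upward from it.

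**Lemma 3** (*Training error*). *On every sample, the training error of the discounting rule exceeds that of any $h\in\mathcal H$ by at most $11\tau_D$.*

**Proof.** Put $G_r(\phi)=Q_0^r(\phi=0)+Q_1^r(\phi=1)$, so that $1-G_0(\phi)$ is the training error. Let $\psi_r$ be the classifier obtained by ignoring levels below $r$ in (5), with the $z_{y,V}$ unchanged. Then $\psi_0=\psi$ and $\psi_{D+1}\equiv0$.

Fix $r$, retain the notation of the preceding proof, and set
$$\Delta_r=\sum_{V\in\mathcal A_r}\max_y\,(p_{y,V}-\tau)_+.$$
By (2), one of $V\cap\{h=0\}$ and $V\cap\{h=1\}$ is $r$-thin. Hence
$$G_r(h)-G_{r+1}(h)=\sum_{V\in\mathcal A_r}\big[R_{0,V}(h=0)+R_{1,V}(h=1)\big]\le\Delta_r+8\sigma/\tau.\tag{10}$$

We next compare $G_r(\psi_r)$ with $G_{r+1}(\psi_{r+1})$. Outside the cells of $\mathcal A_r$, both the measures and the classifiers agree. By (8), the overlaps between these cells contribute at most $64\sigma/\tau^2$ to $G_{r+1}(\psi_{r+1})$.

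On $V^\circ$, the classifier $\psi_r$ is a constant $i$ that maximizes $b_{i,V}$. By (8), its contribution to $G_r(\psi_r)$ is
$$p_{i,V}\ge\max_yp_{y,V}-18\sigma/\tau=\max_y\,(p_{y,V}-\tau)_++\max_y\min(p_{y,V},\tau)-18\sigma/\tau.$$

The classifier $\psi_{r+1}$ depends only on membership in the higher-level cells counted in (9). By Lemma 1(a), it equals a constant $j$ on $V$ outside at most $D/\tau$ $r$-thin sets. These have total mass at most $2D\sigma/\tau\le\sigma/\tau^2$ under each $Q_y^r$. Thus $V^\circ$ contributes at most $\min(p_{j,V},\tau)+\sigma/\tau^2$ to $G_{r+1}(\psi_{r+1})$. Summing over $V$,
$$G_r(\psi_r)-G_{r+1}(\psi_{r+1})\ge\Delta_r-136\sigma/\tau^2-4\sigma/\tau^3.\tag{11}$$

The error terms in (10) and (11) total at most $6\tau_r$. Also $G_{D+1}(h)\le4\tau_D$ by (6), since $\mathcal X$ is $(D+1)$-thin. Summing over $r$ gives
$$G_0(h)-G_0(\psi)\le4\tau_D+6\sum_r\tau_r\le11\tau_D.\qquad\square$$

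**Theorem 3** (*Distribution-free convergence*). *For all $n$ exceeding a bound that depends only on $D$, the quotas can be chosen so that the discounting rule has regret at most $C_Dn^{-1/(4^D+3)}$ under either sampling scheme.*

**Proof.** The VC dimension of $\mathcal H$ is less than $2^{D+1}$. Indeed, a shattered set of that size would give $D+1$ classifiers realizing all label patterns, and hence rank at least $D+1$. By the Sauer–Shelah lemma [4], the cells induce at most $(n+1)^{C_D}$ subsets of any $n$ points.

An output of the rule is determined by at most $5/\tau_0$ cells, their levels, and the integers $\max(z_{y,V},-1)\in\{-1,\dots,n\}$. The possible outputs therefore form a countable family inducing at most $(n+2)^{C_D/\tau_0}$ labelings of $n$ points, after enlarging $C_D$.

Under either scheme, the training error of a fixed classifier is an average of $n$ independent indicators, and its expectation is the true error. Symmetrization and the sub-Gaussian maximal inequality, combined with Lemma 3, bound the regret by
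$$11\tau_D+C_D\sqrt{\frac{\log(n+2)}{n\tau_0}}.$$

Let $\eta=n^{-1/(4^D+3)}$, $t_D=\lceil n\eta\rceil$ and $t_{r-1}=\lfloor n\tau_r^4\rfloor$. For large $n$, these quotas are positive, satisfy (3), and give $\tau_0\ge\eta^{4^D}/C_D$. Then $n\tau_0\ge\eta^{-3}/C_D$, and the regret is at most a constant multiple of $\eta$. □

## 4. Realization as an optimal Bayesian classifier

Effective densities are ratios of marginal likelihoods, so they cannot be prescribed freely. Nevertheless, the discounting rule arises from a prior, because (4) solves a sequence of quadratic maximizations.

**Theorem 4** (*Bayesian realization*). *Let $\mathcal X$ be finite, and fix $n$ and the quotas. There is a finitely supported prior on pairs of mass functions over $\mathcal X\cup\{*\}$, with independent classes and $c=1/2$, whose OBC equals the discounting rule on $\mathcal X$ for every sample of size $n$ from $\mathcal X$.*

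**Proof.** Let $\Theta$ be the finite set of vectors $\theta=(\theta_V)$, indexed by cells, with entries in $\{0,\dots,n\}$. For a cell $V$, let $\bar\theta_V$ be the sum of $\theta_U$ over lower-level cells $U\prec V$. Given $T>1$ and $\kappa>0$, define for $x\in\mathcal X$
$$f_\theta(x)=\kappa\exp\Big(\sum_rT^{D+1-r}\sum_{V\in\mathcal V_r}\theta_V\mathbf I_{x\in V}\Big),$$
and take
$$\pi(\theta)\propto\exp\Big(-\sum_rT^{D+1-r}\sum_{V\in\mathcal V_r}\theta_V\big(t_r+\bar\theta_V+\theta_V/2\big)\Big).$$
For small $\kappa$, assigning the remaining mass to $*$ makes every $f_\theta$ a probability mass function.

The marginal likelihood $Z(S)$ of a one-class sample is a constant multiple of
$$\kappa^{|S|}\sum_{\theta\in\Theta}\exp\Big(\sum_rT^{D+1-r}\Phi_r(\theta)\Big),\qquad \Phi_r(\theta)=\sum_{V\in\mathcal V_r}\theta_V\big(\nu(V)-t_r-\bar\theta_V-\theta_V/2\big).$$
Suppose $|S|\le n+1$. The function $\Phi_r$ involves only levels up to $r$. Maximizing $\Phi_0,\Phi_1,\dots$ in turn gives the unique solution $\theta_V=(z_V)_+$, with $\Phi_r=\frac12\sum_{V\in\mathcal V_r}(z_V)_+^2$. For large $T$ this solution maximizes the exponent. Therefore
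$$\log Z(S)=\text{const}+|S|\log\kappa+\frac12\sum_rT^{D+1-r}\sum_{V\in\mathcal V_r}(z_V)_+^2+O(1).$$
The constant does not depend on $S$, and the last term lies between $0$ and $\log|\Theta|$.

The effective density at $x$ is $Z(S,x)/Z(S)$, where $(S,x)$ denotes $S$ with $x$ appended. Let $r$ be the lowest level at which $x$ lies in an active cell. By induction on the level, appending $x$ changes no $(z_U)_+$ below level $r$: a cell containing $x$ has $z_U\le-1$ before the change and $z_U\le0$ after it. At level $r$, an active cell containing $x$ increases $\frac12(z_V)_+^2$ by $z_V+\frac12$, and the other terms are unchanged. Thus, as $T\to\infty$,
$$\log\frac{Z(S,x)}{Z(S)}=\log\kappa+T^{D+1-r}\omega+O(T^{D-r}),\tag{12}$$
with $\omega$ as in (5). If $x$ lies in no active cell, the right side is replaced by $\log\kappa+O(1)$. The bounds are uniform over $\kappa$ and over the finitely many $(S,x)$.

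Use parameters $(T,\kappa)$ for class 1 and $(T+\sqrt T,\,T\kappa)$ for class 0, with $\kappa$ small enough for both. For large $T$, (12) shows that unequal scores in (5) give effective densities in the same order. Equal positive scores favor class 0, because $(T+\sqrt T)^j-T^j\ge T^{j-1/2}$ for $j\ge1$. Two zero scores also favor class 0, through the term $\log T$. This is exactly the discounting rule. □

## 5. Invariance to increasing transformations

We now turn to the negative results. The first step passes to a subset on which a rule sees only the order of the feature values. This use of Ramsey's theorem follows Alon et al. [6]. The second step, in the spirit of the canonical Ramsey theorem [20], shows that each class can then contribute only one observed value to the comparison.

Let $m\in\{1,2\}$. A *configuration* $(x,\mathbf a,\mathbf b)$ in $\mathbb R^m$ consists of a test point, a class-1 sample $\mathbf a$ and a class-0 sample $\mathbf b$. It is *generic* if its $n+1$ values are distinct in each coordinate. Its *order type* records their ordering in each coordinate.

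Call a rule $\bar\psi$ on generic configurations *canonical* if, for fixed class sizes and seed, it depends only on the order type and never exhibits the pattern
$$\bar\psi(x,\mathbf a,\mathbf b)=\bar\psi(x,\mathbf a',\mathbf b')=1,\qquad \bar\psi(x,\mathbf a,\mathbf b')=\bar\psi(x,\mathbf a',\mathbf b)=0.\tag{13}$$
Write $[N]=\{1,\dots,N\}$.

**Lemma 4** (*Reduction to canonical rules*). *Fix $n$, $\delta>0$ and a finite set of seeds. There is $N$ such that every class-separate rule $\psi$ on $[N]^m$ has an associated canonical rule $\bar\psi$ with the following property. For any $P_0,P_1$ on $\mathbb R^m$ with atomless marginals, and any classifier $h=\mathbf I_{x_i>t}$, there are distributions on $[N]^m$ on which*

- *the expected error of $\psi$ is at least that of $\bar\psi$ under $P_0,P_1$, minus $\delta$;*
- *some classifier $\mathbf I_{x_i\ge j}$, $j\in[N]$, has the same error as $h$, and is a Bayes classifier if $h$ is.*

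**Proof.** Choose $K\ge2n+1$ with $mn(n+1)/(K-1)\le\delta$. The product Ramsey theorem [21] states that, given the number of colors and for $N$ large enough, every coloring of the $m$-tuples of $(n+1)$-subsets of $[N]$ is constant on those drawn from some sets $E_1,\dots,E_m$ of size $K$.

Color such a tuple by the list of outputs of $\psi$ over all class sizes, all seeds, and all arrangements of its values into a configuration. On generic configurations in $\prod_iE_i$, the output then depends only on the order type. This defines $\bar\psi$.

An instance of (13) uses at most $2n+1$ values per coordinate, so it could be reproduced in $\prod_iE_i$. Suppressing $x$, it would give the contradiction
$$s_1(\mathbf a)>s_0(\mathbf b)\ge s_1(\mathbf a')>s_0(\mathbf b')\ge s_1(\mathbf a).$$
Hence $\bar\psi$ is canonical.

Split each axis into $K-1$ intervals of equal mass under the marginal of $P_0+P_1$, and add a cut at $t$ on the axis used by $h$. Map the intervals of each axis in increasing order into the corresponding $E_i$. With probability at least $1-\delta$, no two points of the configuration share an interval in any coordinate, and the order type is preserved. The error of $h$ is preserved exactly. Quantization cannot lower the Bayes error, which gives the last assertion. □

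Fix a canonical rule, the class sizes and the seed. Let $\alpha$ and $\beta$ be the order types of $(x,\mathbf a)$ and $(x,\mathbf b)$. An *entry* of $\mathbf a$ is a specified coordinate of a specified sample point. It is a *pivot of $\alpha$* if, in some configuration with type $\alpha$, it is adjacent in its coordinate to an entry of $\mathbf b$ and exchanging their values changes $\bar\psi$. Pivots of $\beta$ are defined symmetrically.

**Lemma 5** (*One pivot per class*). *Each type $\alpha$ or $\beta$ has at most one pivot. Given $\alpha$ and $\beta$, the output is constant unless both have pivots in the same coordinate. In that case it depends only on which pivot is smaller.*

**Proof.** Suppose $\alpha$ has two pivots. Applying increasing bijections of the axes, we may use the same $(x,\mathbf a)$ to witness both, with class-0 samples $\mathbf b$ and $\mathbf b'$. In each witness, move the adjacent class-0 entry until it coincides with the pivot.

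Now perturb $\mathbf a$ slightly, moving both pivots. The output with $\mathbf b$ is a nonconstant function of the direction in which the first pivot moves. The output with $\mathbf b'$ is a nonconstant function of the direction in which the second moves. The directions can be chosen independently, so both output pairs $(1,0)$ and $(0,1)$ occur. This is (13), a contradiction. The argument for $\beta$ is the same.

Any two linear orders are connected by adjacent exchanges involving only pairs on which they disagree. For two configurations with the same $\alpha$ and $\beta$, each such pair consists of an entry of $\mathbf a$ and an entry of $\mathbf b$. The output can change only when both entries are pivots. □

If a type with a nonempty sample has no pivot, we designate an arbitrary entry as its pivot. The conclusion of Lemma 5 remains true.

## 6. Limits of robustness to false modeling assumptions

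### 6.1. One feature

We show that a canonical rule which finds thresholds must behave like a one-sided nearest-neighbor rule at a fixed scale. Labels alternating at that scale then make it worse than guessing.

**Theorem 5** (*Thresholds cannot be matched*). *Under separate sampling, for every $n$ and every canonical rule $\bar\psi$ on $\mathbb R$, there are densities for which $\mathrm E[\varepsilon(\bar\psi)]$ exceeds the error of some threshold $\mathbf I_{x>t}$ by more than $10^{-8}$.*

**Proof.** Suppose not, and put $\rho=10^{-8}$. By Lemma 5,
$$\bar\psi=\Gamma(\alpha,\beta,\mathbf I_{a^*<b^*})$$
for some function $\Gamma$, where $a^*$ and $b^*$ are the pivots.

Let $F_y$ be the distribution function of class $y$. Generate the samples as $a_j=F_1^{-1}(\xi_j)$ and $b_j=F_0^{-1}(\zeta_j)$, with independent uniform variables $\xi_j,\zeta_j$. Put $u=F_1(x)$ and $v=F_0(x)$. Almost surely, $\alpha$ is the order type of $(u,\xi)$ and $\beta$ is that of $(v,\zeta)$.

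Let $\xi^*,\zeta^*$ correspond to the pivots, and define
$$A=\xi^*-u,\qquad B=\zeta^*-v.$$
Let $\mathbb P$ be the reference law under which $(u,v)$ is uniform on $J=[1/8,1/4]\times[1/2,5/8]$ and independent of $(\xi,\zeta)$. Under $\mathbb P$, the variables $A$ and $B$ are independent.

*The test distributions.* Draw $(u_0,v_0)$ uniformly from $J$, and put $\lambda=v_0-u_0$. Start with $P_0$ uniform on $[0,1]$ and $P_1$ uniform on $[\lambda,1+\lambda]$. Take $w\le10^{-3}$ and $g:[0,w]\to[-1,1]$ with integral zero. On the *window* $[v_0,v_0+w]$, replace the class-1 and class-0 densities at $v_0+s$ by $1+g(s)$ and $1-g(s)$.

At $x=v_0+s$,
$$(u,v)=\Big(u_0+\int_0^s(1+g),\ v_0+\int_0^s(1-g)\Big).$$
Both shifts lie in $[0,w]$. Hence, for each $s$, the law of $(u,v,\xi,\zeta)$ is within $16w$ of $\mathbb P$ in total variation.

Let $p(s)$ be the probability that $\bar\psi(v_0+s)=1$, averaged over the sample and $(u_0,v_0)$. A threshold placed in the window classifies optimally outside it. Our supposition therefore gives
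$$\int_0^wg(s)\big(\mathbf I_{s>t}-p(s)\big)\,ds\le\rho\qquad(0\le t\le w).\tag{14}$$

*Step 1: the pivots are close to the test point.* Take $w=w_1=10^{-5}$, with $g=-1$ on the first half and $g=1$ on the second. Let $L$ be the event $|A|,|B|\le w_1$.

For a test point in the window, failure of $L$ puts at least one pivot outside the window. The perturbation then has no effect on the order of the pivots, so
$$\mathbf I_{a^*<b^*}=\mathbf I_{\xi^*+\lambda<\zeta^*}.$$
Fix $s<w_1/2$. At both positions $s$ and $w_1-s$, we have $\lambda=v-u-2s$. Thus, off $L$, the output is the same function of $(u,v,\xi,\zeta)$ at the two positions. It follows that
$$p(s)+1-p(w_1-s)\ge\mathbb P(L^c)-32w_1.$$
Integrating and using (14) with $t=w_1/2$ gives
$$\mathbb P(L^c)\le32w_1+2\rho/w_1<0.003.$$

*Step 2: both classes use one scale.* Take $w=10^{-3}$ and $\gamma=0.01$, with $g=-\gamma$ on the first half and $g=\gamma$ on the second. For $2w_1<s<w/2-2w_1$, consider the positions $s$ and $w-s$. On $L$, both pivots lie in the same half of the window as $x$. Consequently
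$$a^*-x=\frac A{1+g},\qquad b^*-x=\frac B{1-g},$$
where $g$ is the value on that half.

Let $E$ be the event that $L$ holds and
$$\Gamma\big(\alpha,\beta,\mathbf I_{A/(1-\gamma)<B/(1+\gamma)}\big)=0,\qquad \Gamma\big(\alpha,\beta,\mathbf I_{A/(1+\gamma)<B/(1-\gamma)}\big)=1.\tag{15}$$
For the stated values of $s$,
$$p(s)+1-p(w-s)\ge\mathbb P(L\setminus E)-32w.$$
These values fill an interval of length at least $w/4$, and the integrand of (14) with $t=w/2$ is nonnegative. Hence
$$\mathbb P(L\setminus E)\le32w+\frac{4\rho}{\gamma w}=0.036,$$
and $\mathbb P(E)\ge0.96$.

On $E$, the two indicators in (15) differ. This forces $A$ and $B$ to have the same sign, with $A/B\in[1/1.021,\,1.021]$. If they are positive, the indicators are $0$ and $1$, respectively. If they are negative, the indicators are $1$ and $0$. In either case, $\Gamma(\alpha,\beta,\cdot)$ *selects the class whose pivot is nearer to $x$*.

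Since $A$ and $B$ are independent, Fubini's theorem gives a number $\ell$, with $0<|\ell|\le w_1$, such that $B/\ell\in[1/1.021,\,1.021]$ with probability at least $0.96$. Put $\mu=1.05|\ell|$. Intersecting with $E$, we obtain an event $E'\subseteq E$ with $\mathbb P(E')\ge0.92$, on which $A$ and $B$ have the sign of $\ell$ and
$$0.9\mu<|A|,\,|B|<\mu.\tag{16}$$

*Step 3: alternation at that scale.* Put $k=\lfloor10^{-3}/\mu\rfloor\ge95$ and $w=k\mu\in[10^{-3}/2,\,10^{-3}]$. Let $g$ alternate between $1$ and $-1$ on $2k$ blocks of length $\mu/2$. Each block has probability $\mu$ under one class and zero under the other.

Call the direction given by the sign of $\ell$ *forward*. Suppose $x$ is in the forward nine tenths of a block other than the last one in that direction. Less than $0.9\mu$ of its own class's mass remains ahead of it in the block. On $E'$, (16) therefore places its own class's pivot beyond the next block, and the other class's pivot inside the next block. The rule chooses the class that has density zero at $x$.

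Averaged over the window, the probability of this wrong choice is at least
$$0.9\Big(1-\frac1{2k}\Big)(0.92-16w)>\frac34.$$
Hence $\int_0^wgp\le w/2-3w/4=-w/4$. Now (14) with $t=0$ gives $\rho\ge w/4$, a contradiction. □

### 6.2. Two features

With two features, a class must choose the coordinate of its pivot without knowing which feature is informative.

**Theorem 6** (*Two features*). *For every canonical rule on $\mathbb R^2$, under either sampling scheme and with or without a shared seed, there are densities with $c=1/2$ whose Bayes classifier is $\mathbf I_{x_i>t}$ and on which the expected excess error is at least $1/40$.*

**Proof.** Put $w=1/5$. Draw $i$ uniformly from $\{1,2\}$ and $s$ uniformly from $[0,1-w]$. Both classes have independent coordinates, with uniform densities on $[0,1]$ except on the window $[s,s+w]$ in coordinate $i$. There, class 0 has density 2 on the first half and zero on the second, and class 1 has the reverse.

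The threshold at $s+w/2$ is a Bayes classifier. Let $q_0$ and $q_1$ be the average probabilities of output 1 when $x$ is uniform on the first and second halves of the window, respectively. The average excess error is
$$\frac w2\big(1-(q_1-q_0)\big).$$
Condition on the class sizes and the seed, which are independent of $(i,s)$. Generate each coordinate of the samples from uniform variables, as before, and let $u,v$ be the class-1 and class-0 distribution functions of coordinate $i$ at $x_i$.

Let $M$ be the event that $\alpha$ has its pivot in coordinate $i$. If $u$ were uniform and independent of $i$, then $\alpha$ would be independent of $i$, and $M$ would have probability at most $1/2$. For $x$ in the second half, the conditional density of $u$ given $i$ is at most $1/(1-w)$. Thus $M$ has probability at most $1/(2(1-w))$ there.

By Lemma 5, off $M$ the output does not depend on how the two samples interleave in coordinate $i$. Hence the event $M^c\cap\{\bar\psi=1\}$ is determined by $i,u,v$, the other coordinate of $x$, and the uniform variables.

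For $0<t<w/2$, the points $x_i=s+t$ and $x_i=s+w-t$ give, respectively,
$$(u,v)=(s,\,s+2t),\qquad (u,v)=(s+w-2t,\,s+w).$$
Both satisfy $v-u=2t$, and their laws are at total variation distance $(w-2t)/(1-w)$. Averaging over $t$ gives $w/(2(1-w))$. Therefore
$$q_1-q_0\le\frac{1+w}{2(1-w)}=\frac34,$$
and the average excess error is at least $1/40$. Some choice of $(i,s)$ attains at least this average. □

### 6.3. Proofs of the characterizations

**Proof of Theorem 1.** Suppose the Littlestone dimension is finite. Theorem 3 gives (2) with the stated rate; the finitely many small $n$ are absorbed into $C_D$. Restricting to a finite set $F$ cannot increase the rank, so Theorems 3 and 4 give (3) with the same bound.

Suppose the dimension is infinite. Given $n$ and $\delta$, take $N$ from Lemma 4, and identify with $[N]$ a set of points on which $\mathcal H$ contains $N$ thresholds. By Lemma 4 and Theorem 5, every class-separate rule has regret at least $10^{-8}-\delta$ on this finite set. The set was chosen before the rule, so both (2) and (3) fail. Letting $\delta\to0$ gives the stated bound. □

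**Proof of Theorem 2.** If $\mathcal H^{(2)}$ contains $2N$ thresholds, at least $N$ of them use the same feature, so $\mathcal H$ contains $N$ thresholds. Finite Littlestone dimension thus passes from $\mathcal H$ to $\mathcal H^{(2)}$, and Theorem 3 applies. If the dimension is infinite, apply Lemma 4 with $m=2$ and Theorem 6, and let $\delta\to0$. □

The lower bounds do not use countability of $\mathcal H$. In particular, they apply to linear classifiers: in every dimension under separate sampling, and in dimension at least two under random sampling.

## 7. Conclusion

Under separate sampling, the ability of separate class models to compete uniformly with a countable family of classifiers is decided by its Littlestone dimension. When the dimension is finite, optimal Bayesian classification with independent priors attains the guarantee on every finite feature space with a spare bin. When it is infinite, no choice of class models attains it, and a prior that couples the classes would be necessary. This is compatible with the consistency theorem of [2] and with universal consistency of kernel rules, which concern one distribution at a time.

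The results are worst-case statements. The lower bounds use a very large number of feature values, and their constants have not been optimized. The priors of Theorem 4 depend on $n$ and on the feature space, and we make no claim of computational efficiency. We have not determined the best exponent in Theorem 3, or characterized an arbitrary family $\mathcal H$, rather than $\mathcal H^{(2)}$, under random sampling.
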